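# Features are forced: a dimension-free theory of transfer learning in two-layer networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained network is selected for its predictions but reused for its features. Tahir, Ganguli and Rotskoff showed that the learned feature space governs transfer in deep linear networks, and observed numerically that a ReLU student acquires the kernel of its teacher. We prove that for bias-free two-layer ReLU networks on Gaussian inputs, the predictions determine the features, with universal constants. For any two such networks, the squared distance between their output-weighted, symmetrized kernels is at most $16/\pi$ times the squared distance between their predictions, and this constant is optimal. Nothing is assumed about dimension, width, weight norms or training.

From this inequality and its proof we obtain the worst-case cost of transfer up to a universal factor. We also construct a probe that learns a new head on $k$ source features from $\tilde O(k)$ samples, where every method trained from scratch on noisy labels needs order $kd$. Missing features can be added greedily at an exponential rate. Finally, for probes that may refit each unit's activation, we characterize exactly which teacher activations give such a transfer guarantee.

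## 1. Introduction

Linear transfer freezes the hidden layer of a pretrained network and fits a new output layer. It works when the hidden layer contains the features of the target task. The pretraining loss, however, constrains only one linear combination of the hidden units. A theory of transfer must explain why the other combinations are useful.

Tahir et al. (2025) analyze transfer for deep linear networks, where rich pretraining leaves a single feature. For two-layer ReLU networks they find experimentally that the student's kernel approaches that of the source teacher. They use this observation to predict when transfer beats training from scratch, and they note that convergence of the loss does not by itself make the neurons converge.

We show that no analysis of training is needed. Once each neuron is counted with its output weight, the kernel of a ReLU network is a Lipschitz function of its predictions. This holds even if the network is arbitrarily wide and fits the source through cancellations between huge weights. The reason is that the Taylor coefficients of the arc-cosine kernel dominate those of its square.

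### Related Work

**Task diversity.** General guarantees for representation transfer bound the target error by the source error divided by a diversity constant (Tripuraneni et al., 2020; Du et al., 2021). For linear heads this constant is controlled by the smallest singular value of the matrix of source heads, so $k$ features call for at least $k$ source tasks; see also Shimizu (2026). Damian et al. (2022) obtain transfer from one polynomial task for a particular algorithm. Boursier and Flammarion (2026) analyze the learning of one new ReLU feature, assuming that pretraining recovered the others exactly.

**Identifiability.** Şimşek et al. (2021) describe overparameterized students with exactly zero loss. The closest quantitative result we know is due to Zhou, Ge and Jin (2021), for absolute-value networks with nonnegative output weights. When the loss $\epsilon$ is below a threshold, averages of student neurons lie within $O(\epsilon^{3/8})$ of the teacher neurons, up to factors polynomial in the teacher's width and inverse separation. Zhou and Ge (2024) allow signed weights under weight decay. Our bounds concern the span of the features. They are linear in the loss and hold for all weights at every loss level. Braun et al. (2025) show that functional and representational similarity can be unrelated in linear networks.

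**Methods.** The expansion of the Gaussian loss into tensor norms is standard (Ge et al., 2018), as is contracting moment tensors to expose neurons (Janzamin et al., 2015). Our coefficient inequality is the classical subconvolutivity condition that makes a weighted space of power series an algebra (see Shields, 1974). Theorem 3.3 adapts the invariant subspace argument of McCullough and Trent (2000) for complete Pick kernels (Agler and McCarthy, 2002). Theorem 3.6 uses the submodularity ratio argument of Das and Kempe (2011).

### Our contributions

- We prove that distance between predictions, modulo linear functions, is equivalent to distance between weighted kernels (Theorem 3.1).
- We bound the error on every source feature by the source error, and determine the worst-case cost of reweighting the features. Both results are tight up to universal factors (Theorems 3.2 and 3.3).
- We construct a probe whose sample size does not depend on dimension or pretrained width, and prove positive transferability against every scratch learner (Theorems 3.4 and 3.5).
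- We prove an exponential rate for greedily adding missing features (Theorem 3.6).
- We characterize the activations for which features are forced (Theorem 4.1), and show that the guarantee fails for deeper students.

## 2. General theoretical setting

Inputs have distribution $p=\mathcal N(0,I_d)$, and norms of functions are taken in $L_2(p)$. Let $\sigma(t)=\max\{0,t\}$. For a unit vector $w$, write
$$z_w(x)=w^Tx,\qquad \psi_w=|z_w|,\qquad \phi_w=\sigma(z_w)=\tfrac12(\psi_w+z_w).$$
A *network* is a finite sum $f=\sum_{i=1}^m c_i\phi_{w_i}$ with arbitrary real $c_i$. Its hidden layer is $W=\{w_1,\dots,w_m\}$. Its feature space, and the best error of a probe for a function $g$, are
$$V(W)=\operatorname{span}\{\phi_w:w\in W\}+\{\text{linear functions}\},\qquad \mathcal E_W(g)=\operatorname{dist}(g,V(W))^2 .$$
When $W$ spans $\mathbb R^d$, the space $V(W)$ is the span of the activations and preactivations. The linear term is needed, because
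$$\sigma(x_1)+\sigma(x_2)=\sigma(-x_1)+\sigma(-x_2)+\sigma(x_1+x_2)-\sigma(-x_1-x_2),\tag{1}$$
and the four units on the right do not span $\sigma(x_1)$.

A *teacher* is a set $U=\{u_1,\dots,u_k\}$ of unit vectors, no two parallel. For $b\in\mathbb R^k$ let $F_b=\sum_j b_j\phi_{u_j}$. The source function is $f^*_{\rm s}=F_a$, with all $a_j\neq0$. A pretrained network $f$ has source risk
$$\mathcal R_{\rm s}=\|f-f_{\rm s}^*\|^2\ \ge\ \mathcal E_W(f^*_{\rm s}).$$

The target data are $n$ independent pairs $(x_i,y_i)$ with $y_i=f^*_{\rm t}(x_i)+\epsilon_i$ and $\epsilon_i\sim\mathcal N(0,\eta^2)$. The target risk of a predictor is its squared distance to $f_{\rm t}^*$. Following Tahir et al. (2025), the *transferability* $\mathcal T=\mathbb E(\mathcal R_{\rm sc}-\mathcal R_{\rm lt})$ compares the risks of training from scratch and of linear transfer.

The geometry of the teacher enters through the even part of the arc-cosine kernel (Cho and Saul, 2009):
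$$\langle\psi_w,\psi_{w'}\rangle=K(w^Tw'),\qquad K(\rho)=\tfrac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big).$$
Let $\mathbf K$ be the matrix with entries $K(u_j^Tu_{j'})$, and let $\lambda=\lambda(U)$ be its smallest eigenvalue. It is always positive, and $\lambda\ge1-2/\pi$ for orthonormal teachers. With high probability it is also bounded below for random teachers whose width is a fixed polynomial in $d$ (Appendix A.1).

## 3. ReLU networks: predictions determine features

### 3.1 Networks with close predictions have close kernels

Define the *weighted kernel* of a network by
$$\kappa_f(x,x')=\sum_{i=1}^m c_i\big[\phi_{w_i}(x)\phi_{w_i}(x')+\phi_{w_i}(-x)\phi_{w_i}(-x')\big].$$
This is the last-layer kernel, weighted by the output weights and symmetrized. Both changes are necessary if the kernel is to depend only on the predictions. Units with zero output weight alter the unweighted kernel, and the two sides of (1) have different unsymmetrized kernels.

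**Theorem 3.1.** *For any two networks $f,g$ in any dimension,*
$$\frac2\pi\,\mathcal E_\emptyset(f-g)\ \le\ \|\kappa_f-\kappa_g\|^2_{L_2(p\otimes p)}\ \le\ \frac{16}\pi\,\mathcal E_\emptyset(f-g)\ \le\ \frac{16}{\pi}\|f-g\|^2 .$$
*No constant smaller than $16/\pi$ is valid in all dimensions.*

The proof is in Appendix A.2. Taking $g=f^*_{\rm s}$ gives a rigorous form of the feature sparsification seen by Tahir et al. (2025). Any procedure that drives the source risk to zero drives the weighted kernel to the teacher's, at least as fast. This applies to both lazy and rich training.

The theorem does not require a teacher. Networks form a linear space, so for any source function in $L_2(p)$, all risk-minimizing sequences of networks converge to the same function. Their weighted kernels therefore converge to a common limit, which depends only on the task.

### 3.2 Every source feature is represented

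**Theorem 3.2.** *For every teacher, every finite $W$ and every $a\in\mathbb R^k$,*
$$\sum_{j=1}^k a_j^2\,\mathcal E_W(\phi_{u_j})\ \le\ \frac{16}{\pi\lambda}\,\mathcal E_W(F_a).\tag{2}$$
*For no teacher can the constant be reduced below $1/\lambda$. If all $a_j\ne0$, then for every $b$,*
$$\mathcal E_W(F_b)\le\frac{16}{\pi\lambda}\,\chi^2(b,a)\,\mathcal E_W(F_a),\qquad \chi^2(b,a)=\sum_j\frac{b_j^2}{a_j^2}.\tag{3}$$

The proof is in Appendix A.3. Inequality (2) says that errors on individual features cannot hide by cancelling in their sum. Fitting the scalar source is as demanding as fitting all $k$ of its terms separately, up to a factor that is less than $15$ for orthonormal teachers.

For orthonormal teachers with $a_j^2=1/k$, inequality (3) gives one task a diversity constant of order $1/k$ over unit-norm target heads. The singular value criterion never gives more than $1/k$, however many unit-norm source heads are used.

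There is also a converse. If $f^*_{\rm t}\notin V(U)$, the hidden layer $W=U$ has zero source error and positive target error. So small source error guarantees small probe error exactly when the target lies in the teacher's feature space.

All the functions in (2) are positively homogeneous. The inequality therefore extends to any input density $\tilde p$ for which $\int_0^\infty t^{d+1}\tilde p(tv)\,dt$ lies between two positive constants as $v$ ranges over the sphere. The right side is multiplied by the ratio of those constants.

### 3.3 Every hidden layer acts as a random ablation

Tahir et al. (2025) model an imperfect feature space by deleting teacher neurons. If we allow soft and correlated deletions, this model describes every hidden layer. Below, $\odot$ denotes the entrywise product.

**Theorem 3.3.** *For every teacher and every finite $W$ there is a centered Gaussian vector $\xi\in\mathbb R^k$, with $\mathbb E\xi_j^2\le1$, such that for all $b$,*
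$$\tfrac16\,\mathbb E\,\mathcal E_\emptyset(F_{\xi\odot b})\ \le\ \mathcal E_W(F_b)\ \le\ 6\,\mathbb E\,\mathcal E_\emptyset(F_{\xi\odot b}).\tag{4}$$
*For $r\in\mathbb R^k$, let $\Gamma(r)$ be the smallest constant such that $\mathcal E_W(F_{r\odot a})\le\Gamma(r)\,\mathcal E_W(F_a)$ for all $W$ and $a$. Then*
$$\Gamma_0(r)\le\Gamma(r)\le36\,\Gamma_0(r),\qquad \Gamma_0(r)=\big\|\mathbf K^{1/2}\operatorname{diag}(r)\,\mathbf K^{-1/2}\big\|_{\rm op}^2 .$$

The proof is in Appendix A.4. A supremum over hidden layers of all widths reduces to a $k\times k$ eigenvalue problem, and the factor $36$ holds however ill-conditioned the teacher is. This makes $\Gamma_0$ a measure of task dissimilarity with matching upper and lower guarantees. It depends only on the features and on the ratios $r_j$ of their target and source weights.

### 3.4 Linear transfer

The preceding results show that a good head exists. To learn it from few samples, we first compress the hidden layer. From the pretrained weights, form
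$$T_0=\sum_i c_i\,\psi_{w_i}\otimes\psi_{w_i},\qquad T_1=\sum_i c_i\,z_{w_i}\otimes(z_{w_i}\otimes\psi_{w_i}).$$
Let $\hat V$ be the span of the top $k$ left singular functions of each, omitting zero singular values. Then $\hat V\subset V(W)$ and $\dim\hat V\le2k$. Computing $\hat V$ requires only $k$ and explicit $m\times m$ Gram matrices, and uses no data.

On $\hat V$ we run least squares with the leverage correction of Forster and Warmuth (2002). Given a test input $x_{n+1}$, let $H$ be the orthogonal projection of $\mathbb R^{n+1}$ onto $\{(v(x_i))_{i\le n+1}:v\in\hat V\}$. The prediction is
$$(1-H_{n+1,n+1})\sum_{i\le n}H_{n+1,i}\,y_i .$$

**Theorem 3.4.** *For every pretrained network,*
$$\sum_j a_j^2\operatorname{dist}(\phi_{u_j},\hat V)^2\le\frac{70\,\mathcal R_{\rm s}}{\lambda}.\tag{5}$$
*For every $f_{\rm t}^*\in L_2(p)$ and every $b\in\mathbb R^k$,*
$$\mathbb E\,\mathcal R_{\rm lt}\le\left(\|f^*_{\rm t}-F_b\|+\sqrt{\frac{70\,\chi^2(b,a)\,\mathcal R_{\rm s}}{\lambda}}\right)^2+\frac{4k}{n+1}\,\mathbb E\max_{i\le n+1}y_i^2 .$$

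The proof is in Appendix A.5. Take $F_b$ to be the projection of the target onto the source features. The three terms are then the out-of-span component of the target, the cost of imperfect pretraining, and the cost of estimating $O(k)$ coefficients. This is a nonlinear counterpart, as an upper bound, of the formula $\sin^2\theta+O(1/n)$ of Tahir et al. (2025).

#### 3.4.1 Transfer beats every scratch-trained model

We specialize to their ablation model, with orthonormal neurons and a freshly drawn target head. Let $u_1,\dots,u_M$ be a uniformly random orthonormal system in $\mathbb R^d$, with $d\ge3M$. The source uses the first $k=(1-\mu)M\ge1$ neurons, with $|a_j|=k^{-1/2}$. The target uses all $M$ neurons, with weights $b_j=\pm M^{-1/2}$. The signs are uniform and independent of one another, of the neurons and of the pretrained network. Expectations include all of this randomness.

**Theorem 3.5.** *There are universal constants $C,c>0$ with the following property. For any pretraining procedure with $\mathbb E\mathcal R_{\rm s}\le\varepsilon$, and any learner that sees only the target data,*
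$$\mathbb E\mathcal R_{\rm lt}\le\frac\mu2+200\,\varepsilon+C(1+\eta^2)\frac{k\log(n+1)}n,\qquad \mathbb E\mathcal R_{\rm sc}\ge c\min\Big\{1,\frac{\eta^2Md}{n}\Big\}.$$

The proof is in Appendix A.6. Fix $\eta>0$, and suppose that $\mu+\varepsilon$ is small and $\log n\ll d$. Then $\mathcal T>0$ throughout the range
$$M\log n\ \ll\ n\ \ll\ \frac{Md}{\mu+\varepsilon}.$$
The baseline is arbitrary, so this advantage cannot come from double descent or poor regularization of the scratch-trained model.

### 3.5 Missing features can be added at an exponential rate

A frozen hidden layer cannot express features that it lacks, so we consider enlarging it. Fix $g\in L_2(p)$ and a finite set $W_0$. Obtain $W_{t+1}$ by adding to $W_t$ one neuron that decreases $\mathcal E_{W_t}(g)$ by at least half the supremum over all neurons.

**Theorem 3.6.** *For every teacher $U'$ and every $t\ge0$,*
$$\mathcal E_{W_t}(g)\le\mathcal E_{W_0\cup U'}(g)+\exp\Big(-\frac{\pi\lambda(U')\,t}{32\,|U'|}\Big)\,\mathcal E_{W_0}(g).$$

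The proof is in Appendix A.7. Suppose that $W_0$ is the pretrained layer and that $g$ is $F_b$ plus a combination of new neurons $U'$. Then (3) bounds the first term, and the rate depends only on the new neurons.

Standard rates for greedy neural approximation are polynomial in $t$ (Barron et al., 2008; Siegel and Xu, 2022). The spectral bounds of Das and Kempe (2011) require the selected features to be well conditioned, which can fail here because neurons may be arbitrarily close. Theorem 3.6 needs conditioning only for the comparison set $U'$. It is a population statement and does not address the cost of finding each neuron.

## 4. Other activations and deeper students

To allow biases and arbitrary student activations, we let the probe refit a univariate function on each frozen direction. Let $\mathcal A_W(g)$ be the squared distance from $g$ to the functions of the form
$$\text{affine}+\sum_i g_i(w_i^Tx),\qquad g_i\in L_2(\mathcal N(0,1)).$$
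Let the teacher have a non-affine activation $\varsigma\in L_2(\mathcal N(0,1))$ with orthonormal Hermite coefficients $s_l$. Define
$$\tau_L=\sum_{l\ge L}s_l^2,\qquad \Lambda=\sup_{L\ge2}\frac{\tau_L}{\tau_{L+1}},$$
with $\Lambda=\infty$ for polynomials. Let $\lambda_q$ be the smallest eigenvalue of the matrix with entries $(u_j^Tu_{j'})^q$. It tends to $1$ as $q\to\infty$.

**Theorem 4.1.** *(a) If $\Lambda<\infty$, then for every teacher, every $q\ge1$ with $\lambda_q>0$, every finite $W$ and every $a$,*
$$\sum_j a_j^2\,\mathcal A_W\big(\varsigma(z_{u_j})\big)\le\frac{\Lambda^q}{\lambda_q}\,\mathcal A_W\Big(\sum_j a_j\,\varsigma(z_{u_j})\Big).$$
*The teacher neurons may have different activations, with $\Lambda$ the largest of their values.*

*(b) For the source $\varsigma(x_1)+\varsigma(x_2)$ in $\mathbb R^3$, no constant below $(\Lambda-1)/3$ makes this inequality hold for all $W$.*

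The proof is in Appendix A.8. Such an inequality therefore holds for every teacher if and only if $\Lambda<\infty$. For orthonormal teachers the best constant lies between $(\Lambda-1)/3$ and $\Lambda$. The condition holds for ReLU with any bias, and for the sigmoid, tanh and softplus. It fails for polynomials, the exponential and the cosine.

The restriction to two-layer students cannot be dropped. With $y=x_1+x_2$ and $z=x_1-x_2$,
$$\sigma(x_1)+\sigma(x_2)=\tfrac12\big(\sigma(y)-\sigma(-y)+|z|+\sigma(|y|-|z|)\big).$$
The right side is a ReLU network with two hidden layers, the first being $\sigma(\pm y),\sigma(\pm z)$. Every hidden unit is a linear function plus a function symmetric in $x_1$ and $x_2$, so it is orthogonal to $|x_1|-|x_2|$. This student has zero source risk. Yet on the target $\sigma(x_1)-\sigma(x_2)$, a linear probe on all its units does no better than linear regression on the input.

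## 5. Conclusion

For two-layer ReLU networks on Gaussian data, accurate predictions force accurate features, with constants independent of dimension, width and training. Any guarantee on the source risk thus becomes a guarantee on transfer.

We have not shown that gradient flow reaches small source risk, or that the unweighted kernel converges along it. Both are questions about dynamics. The example in Section 4 shows that an extension to deep ReLU students must use more than the source risk.

## Impact Statement

This work is theoretical. It shows that for one class of models, source validation error gives a guarantee on the reusability of the representation. That conclusion should not be assumed for deeper models.

## A. Proofs

### A.1 Comparison of kernels

Let $\nu=\sum_i\nu_i\delta_{w_i}$ be a finitely supported signed measure on the sphere. Let $Q(\rho)=\sum_lQ_l\rho^l$ have nonnegative summable coefficients. Define
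$$\|\nu\|_Q^2=\sum_{i,i'}\nu_i\nu_{i'}Q(w_i^Tw_{i'})=\sum_lQ_l\Big\|\sum_i\nu_iw_i^{\otimes l}\Big\|^2 .$$
Write $Q\preceq Q'$ if $Q_l\le Q'_l$ for all $l$. In that case $\|\nu\|_Q\le\|\nu\|_{Q'}$.

Put $\nu_b=\sum_jb_j\delta_{u_j}$. Even functions are orthogonal to linear ones, so
$$\mathcal E_W(F_b)=\tfrac14\min_{\operatorname{supp}\omega\subset W}\|\nu_b-\omega\|_K^2 .\tag{6}$$

We will also use the following fact. If vectors $v_j$ have a Gram matrix with smallest eigenvalue at least $\lambda$, then for any vectors $g_j$,
$$\Big\|\sum_jg_j\otimes v_j\Big\|^2=\sum_{j,j'}\langle g_j,g_{j'}\rangle\langle v_j,v_{j'}\rangle\ge\lambda\sum_j\|g_j\|^2 .\tag{7}$$
This holds because the product of two positive semidefinite matrices has nonnegative trace.

**Lemma A.1.** *We have $\frac2\pi K\preceq K^2\preceq K^2+\rho^2\preceq\frac{16}\pi K$ and $\rho^2K\preceq12K$.*

*Proof.* Integrating $K''(\rho)=\frac2\pi(1-\rho^2)^{-1/2}$ twice gives
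$$K(\rho)=\frac2\pi\sum_{l\ge0}\alpha_l\rho^{2l},\qquad \alpha_l=\frac{\beta_l}{(2l-1)^2},\qquad\beta_l=4^{-l}\binom{2l}{l}.$$
The first coefficients $\alpha_l$ are $1,\frac12,\frac1{24},\frac1{80}$, and $\sum_l\alpha_l=\pi/2$. The ratio
$$\frac{\alpha_{l+1}}{\alpha_l}=\frac{2l-1}{2l+1}\cdot\frac{2l-1}{2l+2}$$
equals $\frac12$ at $l=0$ and $\frac1{12}$ at $l=1$, and increases for $l\ge1$. This proves $\rho^2K\preceq12K$. Since $K(0)=2/\pi$, we also have $\frac2\pi K\preceq K^2$.

Let $C_l=\alpha_l^{-1}\sum_{i=0}^l\alpha_i\alpha_{l-i}$. Direct computation gives $C_0=1$, $C_1=2$ and $C_2=8$. For $l\ge3$, monotonicity of the ratios gives $\alpha_{l-1}/\alpha_l\le10/3$. For $2\le i\le l/2$ it gives
$$\frac{\alpha_{l-i}}{\alpha_l}\le\frac{\alpha_i}{\alpha_{2i}}=\frac{\beta_i}{\beta_{2i}}\Big(\frac{4i-1}{2i-1}\Big)^2\le2\Big(\frac73\Big)^2<11,$$
where we used that $i\beta_i$ is increasing. Therefore, for $l\ge3$,
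$$C_l\le2\Big(1+\frac53+11\Big(\frac\pi2-\frac32\Big)\Big)<7 .$$
Hence $K^2\preceq\frac{16}\pi K$, with equality at the coefficient of $\rho^4$. Adding $\rho^2$ to the left side preserves the inequality, because $4/\pi^2+1\le16/\pi^2$. ∎

The expansion also gives the bounds on $\lambda$ quoted in Section 2. For orthonormal teachers, $\mathbf K=\frac2\pi\mathbf 1\mathbf 1^T+(1-\frac2\pi)I$. In general, let $\rho_0=\max_{j\ne j'}|u_j^Tu_{j'}|<1$ and choose $l$ with $k\rho_0^{2l}\le\frac12$. Gershgorin's theorem, applied to the term of degree $2l$, gives $\lambda\ge\alpha_l/\pi$. For polynomially many independent uniform neurons, $\rho_0=O(\sqrt{\log d/d})$ with high probability, so a fixed $l$ suffices.

### A.2 Proof of Theorem 3.1

Write $f-g=\sum_i\nu_i\phi_{w_i}$ by listing the neurons of both networks. Then $\mathcal E_\emptyset(f-g)=\frac14\|\nu\|_K^2$, and
$$\kappa_f-\kappa_g=\tfrac12\sum_i\nu_i\big(\psi_{w_i}\otimes\psi_{w_i}+z_{w_i}\otimes z_{w_i}\big).$$
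Since $\langle\psi_w,z_{w'}\rangle=0$, the squared norm of this kernel is $\frac14\|\nu\|^2_{K^2+\rho^2}$. Lemma A.1 gives the stated inequalities.

For optimality, suppose that $\|\kappa_f\|^2\le C\|f\|^2$ in every dimension. Apply this to the even networks $f=\frac12\sum_i\nu_i(\phi_{w_i}+\phi_{-w_i})$. It follows that $CK-K^2-\rho^2$ is a positive semidefinite kernel on every sphere. By Schoenberg's theorem (1942), a continuous function of $\rho$ with this property is a power series with nonnegative coefficients. The coefficient of $\rho^4$ then gives $C\ge16/\pi$. ∎

### A.3 Proof of Theorem 3.2

Let $\nu=\nu_a-\omega=\sum_i\nu_i\delta_{v_i}$ attain the minimum in (6). Let $P$ project onto the orthogonal complement of $\operatorname{span}\{\psi_w:w\in W\}$. The projection $P\otimes I$ removes every term contributed by $\omega$, so
$$(P\otimes I)\sum_i\nu_i\,\psi_{v_i}\otimes\psi_{v_i}=\sum_ja_j\,P\psi_{u_j}\otimes\psi_{u_j}.$$
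By (7) and Lemma A.1,
$$\lambda\sum_ja_j^2\|P\psi_{u_j}\|^2\le\|\nu\|_{K^2}^2\le\frac{16}\pi\|\nu\|_K^2 .$$
Since $\|P\psi_{u_j}\|^2=4\mathcal E_W(\phi_{u_j})$ and $\|\nu\|^2_K=4\mathcal E_W(F_a)$, this proves (2).

If $W=\emptyset$ and $a$ is a unit eigenvector of $\mathbf K$ for $\lambda$, the left side of (2) is $1/4$ and $\mathcal E_W(F_a)=\lambda/4$. So the constant is at least $1/\lambda$.

Finally, the triangle and Cauchy–Schwarz inequalities give
$$\mathcal E_W(F_b)\le\Big(\sum_j|b_j|\,\mathcal E_W(\phi_{u_j})^{1/2}\Big)^2\le\chi^2(b,a)\sum_ja_j^2\,\mathcal E_W(\phi_{u_j}),$$
which proves (3). ∎

### A.4 Proof of Theorem 3.3

We use Kaluza's lemma (1928). If $q_0=1$, all $q_l>0$, and $q_{l+1}/q_l$ is nondecreasing, then the formal series $1-1/\sum_lq_lt^l$ has nonnegative coefficients.

Let $\tilde K=K+10/\pi$. This replaces $\alpha_0=1$ by $6$, so $K\preceq\tilde K\preceq6K$. As a series in $\rho^2$, the coefficient ratios of $\tilde K$ are $\frac1{12},\frac1{12},\frac3{10},\dots$, and they are nondecreasing. Hence there is a series $B$ with nonnegative coefficients such that
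$$\tilde KB=\tilde K-\tilde K(0)\preceq\tilde K .$$
Summing coefficients shows that $B(1)<1$, so the identity holds on $[-1,1]$.

Let $\Phi$ and $\Psi$ be feature maps for the kernels $\tilde K$ and $B$. Let $P$ project onto the orthogonal complement of $\{\Phi(w):w\in W\}$, and put $N_{jj'}=\langle P\Phi(u_j),P\Phi(u_{j'})\rangle$. Given $b$, choose $\omega$ supported on $W$ to minimize $\|\nu_b-\omega\|_{\tilde K}$. Applying $P\otimes I$ as in Appendix A.3,
$$b^TNb=\|\nu_b-\omega\|^2_{\tilde K}\ge\|\nu_b-\omega\|^2_{\tilde KB}\ge\Big\|\sum_jb_jP\Phi(u_j)\otimes\Psi(u_j)\Big\|^2=\sum_{j,j'}b_jb_{j'}N_{jj'}B(u_j^Tu_{j'}).$$
This holds for every $b$, so the matrix
$$G_{jj'}=\frac{N_{jj'}\big(1-B(u_j^Tu_{j'})\big)}{\tilde K(0)}=\frac{N_{jj'}}{\tilde K(u_j^Tu_{j'})}$$
is positive semidefinite. Its diagonal entries are at most $1$, since $N_{jj}\le\tilde K(1)$.

Take $\xi\sim\mathcal N(0,G)$. Then
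$$\min_{\operatorname{supp}\omega\subset W}\|\nu_b-\omega\|^2_{\tilde K}=b^TNb=\mathbb E\|\nu_{\xi\odot b}\|_{\tilde K}^2 .$$
Replacing $\tilde K$ by $K$ divides each of the two outer expressions by a factor in $[1,6]$. With (6), this proves (4).

For $W=\emptyset$ we have $\mathcal E_\emptyset(F_a)=a^T\mathbf Ka/4$, so the best constant for this hidden layer is $\Gamma_0(r)$. Hence $\Gamma\ge\Gamma_0$. For any $W$, two applications of (4) give
$$\mathcal E_W(F_{r\odot a})\le6\,\mathbb E\,\mathcal E_\emptyset(F_{r\odot\xi\odot a})\le6\,\Gamma_0(r)\,\mathbb E\,\mathcal E_\emptyset(F_{\xi\odot a})\le36\,\Gamma_0(r)\,\mathcal E_W(F_a).\qquad∎$$

### A.5 Proof of Theorem 3.4

**Part 1: approximation.** Let $T_0^*,T_1^*$ be the corresponding tensors of the source teacher. Each has rank at most $k$. Let $\nu$ be the signed measure of $f-f_{\rm s}^*$, so that $\|\nu\|_K^2\le4\mathcal R_{\rm s}$. By Lemma A.1,
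$$\|T_0-T_0^*\|^2=\|\nu\|^2_{K^2}\le\tfrac{64}\pi\mathcal R_{\rm s},\qquad\|T_1-T_1^*\|^2=\|\nu\|^2_{\rho^2K}\le48\,\mathcal R_{\rm s}.$$

For $e\in\{0,1\}$, let $P_e$ project onto the orthogonal complement of the retained left singular functions of $T_e$. The truncated singular value decomposition is a best approximation of rank at most $k$, so $\|(P_e\otimes I)T_e\|\le\|T_e-T_e^*\|$. Hence
$$\|(P_e\otimes I)T_e^*\|\le2\|T_e-T_e^*\|.$$

The right factors of $T_0^*$ have Gram matrix $\mathbf K$. The Gram matrix of those of $T_1^*$ is the entrywise product of $\mathbf K$ with the correlation matrix $(u_j^Tu_{j'})$. By the Schur product theorem, its smallest eigenvalue is also at least $\lambda$. Thus (7) gives
$$\sum_ja_j^2\operatorname{dist}(\phi_{u_j},\hat V)^2=\frac14\sum_ja_j^2\big(\|P_0\psi_{u_j}\|^2+\|P_1z_{u_j}\|^2\big)\le\frac{64/\pi+48}{\lambda}\,\mathcal R_{\rm s}.$$
This proves (5). As in Appendix A.3, it follows that
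$$\operatorname{dist}(f_{\rm t}^*,\hat V)\le\|f^*_{\rm t}-F_b\|+\sqrt{70\,\chi^2(b,a)\,\mathcal R_{\rm s}/\lambda}.$$

**Part 2: estimation.** This is the leave-one-out argument of Forster and Warmuth (2002), which we include because our labels are unbounded. Take $n+1$ labeled examples, and set $h_i=H_{ii}\in[0,1]$ and $v_i=\sum_{i'\ne i}H_{ii'}y_{i'}$. The prediction for example $i$ from the other $n$ is $(1-h_i)v_i$. Since $(Hy)_i=v_i+h_iy_i$,
$$\big((1-h_i)v_i-y_i\big)^2-\big((Hy)_i-y_i\big)^2=(2h_i-h_i^2)(y_i^2-v_i^2)\le2h_iy_i^2 .$$
We have $\sum_ih_i\le2k$. Comparing $Hy$ with the best fixed function in $\hat V$ gives
$$\mathbb E\|Hy-y\|^2\le(n+1)\big(\operatorname{dist}(f^*_{\rm t},\hat V)^2+\eta^2\big).$$
By exchangeability, each leave-one-out squared error has expectation $\mathbb E\mathcal R_{\rm lt}+\eta^2$. Summing over $i$ yields
$$\mathbb E\mathcal R_{\rm lt}\le\operatorname{dist}(f^*_{\rm t},\hat V)^2+\frac{4k}{n+1}\,\mathbb E\max_{i\le n+1}y_i^2 .\tag{8}$$
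Together with Part 1, this proves the theorem. ∎

### A.6 Proof of Theorem 3.5

**Part 1: the transferred model.** Average over the target signs, and use (5) together with $\|\phi_u\|^2=\frac12$:
$$\mathbb E\operatorname{dist}(f^*_{\rm t},\hat V)^2=\frac1M\sum_{j\le M}\mathbb E\operatorname{dist}(\phi_{u_j},\hat V)^2\le\frac{70\,\varepsilon}{1-2/\pi}+\frac\mu2\le200\,\varepsilon+\frac\mu2 .$$
For a single example, the terms $b_j\phi_{u_j}(x)$ are independent and symmetric, and each is at most $M^{-1/2}|z_{u_j}(x)|$ in absolute value. Hence $\mathbb Ee^{ty_i}\le e^{(1+\eta^2)t^2/2}$. A union bound gives $\mathbb E\max_{i\le n+1} y_i^2\le C(1+\eta^2)\log(n+1)$. Now apply (8).

**Part 2: the scratch-trained model.** Set
$$\delta^2=\min\Big\{\frac1{10},\frac{\eta^2Md}{36n}\Big\}.$$
Let $Z$ be a uniformly random $(d-M)\times M$ matrix with orthonormal columns, and let $O$ be an independent uniform orthogonal matrix. The columns of
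$$O\begin{pmatrix}\sqrt{1-\delta^2}\,I_M\\ \delta Z\end{pmatrix}$$
have the same law as the neurons. Revealing $O$ and $b$ can only help the learner, so we fix $b$ and take $O=I$. Write $f_Z$ for the target.

For two such matrices $Z,Z'$, let $S=Z^TZ'$ and $D=1-\operatorname{tr}(S)/M\in[0,2]$. The even parts of $f_Z$ and $f_{Z'}$ are at squared distance
$$\frac1{2M}\sum_j\Big(1-K\big(1-\delta^2(1-S_{jj})\big)\Big)-\frac12\sum_{j\ne j'}b_jb_{j'}\big(K(\delta^2S_{jj'})-K(0)\big).$$
The series for $K$ gives $0\le K(\rho)-K(0)\le\rho^2/2$, and $1-K(\rho)\ge(1-\rho)/\pi$ for $\rho\ge0$. Since the absolute value is $1$-Lipschitz, $1-K(\rho)\le1-\rho$. Moreover
$$\sum_{j\ne j'}S_{jj'}^2\le\sum_j(1-S_{jj}^2)\le2MD .$$
So this squared distance lies between $\frac12(\delta^2/\pi-\delta^4)D$ and $\frac12(\delta^2+\delta^4)D$. The linear parts are at squared distance $\frac14\delta^2\|(Z-Z')b\|^2\le\delta^2$. Therefore
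$$\delta^2D/10\le\|f_Z-f_{Z'}\|^2\le3\delta^2 .\tag{9}$$

By convexity of the KL divergence and (9), the mutual information $\mathcal I$ between $Z$ and the data satisfies
$$\mathcal I\le\frac{3n\delta^2}{2\eta^2}\le\frac{Md}{24}.$$

Next, realize $Z$ through the Gram–Schmidt factorization $X=ZR$ of a standard Gaussian matrix. The factor $R$ is independent of $Z$, its off-diagonal entries are centered, and $R_{jj}\sim\chi_{d-M-j+1}$. So $\mathbb ER$ is diagonal, with entries at least $\sqrt{d-2M}\ge\sqrt{d/3}$, and $Z=\mathbb E[X\mid Z](\mathbb ER)^{-1}$. By Jensen's inequality, for every fixed $Z'$,
$$\mathbb E\exp\big(t\operatorname{tr}(Z^TZ')\big)\le\exp\big(3t^2M/(2d)\big).$$

Given the learner's output $\hat f$, let $\hat Z$ minimize $\|\hat f-f_{Z'}\|$ over $Z'$. As in Russo and Zou (2016), the Donsker–Varadhan inequality gives, for all $t>0$,
$$t\,\mathbb E\operatorname{tr}(Z^T\hat Z)\le\mathcal I+3t^2M/(2d).$$
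Optimizing over $t$ yields $\mathbb E\operatorname{tr}(Z^T\hat Z)\le\sqrt{6M\mathcal I/d}\le M/2$. Since $\|\hat f-f_Z\|\ge\frac12\|f_{\hat Z}-f_Z\|$, the lower bound in (9) gives $\mathbb E\mathcal R_{\rm sc}\ge\delta^2/80$. ∎

### A.7 Proof of Theorem 3.6

Let $P$ project onto $V(W_t)^\perp$, and put $v_u=P\phi_u$ for $u\in U'$. Let $\sum_ua_uv_u$ be the projection of $g$ onto the span of these vectors. Adding all of $U'$ to $W_t$ lowers the error by
$$\Delta=\Big\|\sum_ua_uv_u\Big\|^2=\mathcal E_{W_t}\Big(\sum_ua_u\phi_u\Big).$$
Adding $u$ alone lowers it by $\Delta_u=\langle g,v_u\rangle^2/\|v_u\|^2$, read as $0$ if $v_u=0$. By Cauchy–Schwarz and Theorem 3.2,
$$\Delta^2=\Big(\sum_ua_u\langle g,v_u\rangle\Big)^2\le\Big(\sum_ua_u^2\|v_u\|^2\Big)\Big(\sum_u\Delta_u\Big)\le\frac{16\,\Delta}{\pi\lambda(U')}\,|U'|\max_u\Delta_u .$$
The greedy step therefore gains at least $\theta\Delta$, where $\theta=\pi\lambda(U')/(32|U'|)<1$.

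Let $e_t=\mathcal E_{W_t}(g)-\mathcal E_{W_0\cup U'}(g)$. Since $W_0\subset W_t$, we have $\Delta\ge e_t$, and so $e_{t+1}\le(1-\theta)e_t$. Iterating, and using $0\le e_0\le\mathcal E_{W_0}(g)$, proves the claim. ∎

### A.8 Proof of Theorem 4.1

Let $h_l$ be the orthonormal Hermite polynomials, and put $V_l=\operatorname{span}\{w^{\otimes l}:w\in W\}$. Different degrees are orthogonal, and $\langle h_l(z_w),h_l(z_{w'})\rangle=(w^Tw')^l$. The probe can choose its coefficients separately in each degree. Hence
$$\mathcal A_W\Big(\sum_ja_j\varsigma(z_{u_j})\Big)=\sum_{l\ge2}\operatorname{dist}\Big(\sum_ja_js_l\,u_j^{\otimes l},V_l\Big)^2 .\tag{10}$$

**Part (a).** Let $e_{j,l}=\operatorname{dist}(u_j^{\otimes l},V_l)^2$. We have $V_{l+q}\subset V_l\otimes(\mathbb R^d)^{\otimes q}$. Projecting the first $l$ factors onto $V_l^\perp$ and using (7) gives, for any real numbers $t_j$,
$$\operatorname{dist}\Big(\sum_jt_ju_j^{\otimes(l+q)},V_{l+q}\Big)^2\ge\lambda_q\sum_jt_j^2e_{j,l}.$$
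The case of one neuron and $q=1$ shows that $e_{j,l}$ is nondecreasing in $l$. So we may write $e_{j,l}=\sum_{L=2}^l\Delta_{j,L}$ with $\Delta_{j,L}\ge0$. Then (10) is at least
$$\lambda_q\sum_ja_j^2\sum_{l\ge2}s_{l+q}^2e_{j,l}=\lambda_q\sum_ja_j^2\sum_{L\ge2}\Delta_{j,L}\tau_{L+q}\ge\frac{\lambda_q}{\Lambda^q}\sum_ja_j^2\sum_{L\ge2}\Delta_{j,L}\tau_L .$$
The last inner sum equals $\sum_{l\ge2}s_l^2e_{j,l}=\mathcal A_W(\varsigma(z_{u_j}))$. Nothing changes if $s_l$ depends on $j$.

**Part (b).** Fix $L\ge2$, and let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. Define
$$\Pi=e_1^{\otimes L}-e_2^{\otimes L}+e_3^{\otimes L}.$$
The complex projective curve $\langle\Pi,w^{\otimes L}\rangle=0$ is smooth, hence irreducible, and it has infinitely many real points. Let $W$ consist of $L^2+1$ pairwise non-parallel real unit vectors on it.

By Bézout's theorem, any form of degree at most $L$ that vanishes on $W$ is a multiple of $\langle\Pi,w^{\otimes L}\rangle$. So $V_l$ contains all symmetric tensors for $l<L$, and $V_L$ consists of the symmetric tensors orthogonal to $\Pi$.

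The tensor $e_1^{\otimes L}+e_2^{\otimes L}$ is orthogonal to $\Pi$, while each of its two summands is at squared distance $1/3$ from $V_L$. By (10),
$$\mathcal A_W\big(\varsigma(x_1)+\varsigma(x_2)\big)\le2\tau_{L+1},\qquad\mathcal A_W\big(\varsigma(x_1)\big)+\mathcal A_W\big(\varsigma(x_2)\big)\ge\tfrac23(\tau_L-\tau_{L+1}).$$
Taking the supremum over $L$ proves the claim. For a polynomial, take $L$ to be its degree. ∎

**The examples.** Let $\varphi$ be the standard normal density. For $\varsigma(t)=\sigma(t-\beta)$ and $l\ge2$, integration by parts gives
$$s_l=\frac{\varphi(\beta)\,h_{l-2}(\beta)}{\sqrt{l(l-1)}} .$$
The recurrence $\sqrt{i+1}\,h_i(\beta)=\beta h_{i+1}(\beta)-\sqrt{i+2}\,h_{i+2}(\beta)$ then yields $s_l^2\le C(1+\beta^2)(s_{l+1}^2+s_{l+2}^2)$. So $\Lambda=O(1+\beta^2)$.

The unit step has coefficients $\varphi(0)h_{l-1}(0)/\sqrt l$ for $l\ge1$, and these satisfy $s_l^2\le Cs_{l+2}^2$. The logistic law is a Gaussian scale mixture (Andrews and Mallows, 1974). The coefficients of the sigmoid are therefore those of the step multiplied by $\mathbb ET^l$, for a random variable $T\in(0,1)$. Since $\mathbb ET^{l+2}\ge\mathbb ET^l\,\mathbb ET^2$, they satisfy the same kind of bound, and $\Lambda<\infty$. The argument also applies to tanh, which is a rescaled and shifted sigmoid. The coefficient of softplus in degree $l$ is that of the sigmoid in degree $l-1$ divided by $\sqrt l$, so $\Lambda<\infty$ there too.

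For the exponential and the cosine, the nonzero $s_l^2$ are proportional to $1/l!$, so $\Lambda=\infty$.
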